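# Oriented boxes: sharp lower bounds for random search with approximate level sets

Claude

*Autonomous unpublished manuscript*

**Abstract** CARTopt samples from a union of boxes which is meant to approximate a level set, and orients the boxes with one Householder reflection. The cost of restricting the orientation is determined in every fixed dimension $n$. Suppose the boxes are oriented by a semialgebraic family of invertible linear maps with $p$ parameters. Write $p=s(s-1)/2+q$ with $1\le s<n$ and $0\le q\le s$, and set $\mu=n-s-q/s$. Then some ellipsoids of aspect ratio $\kappa$ can only be approximated using $\Omega(\kappa^{\mu})$ boxes. On some convex function, any search whose boundedly many boxes keep covering a fixed fraction of the current level set needs $\Omega(\epsilon^{-\mu})$ evaluations to reach accuracy $\epsilon$. When $\mu>0$, products of $p$ plane rotations attain both bounds, the second up to a factor $\ln\ln(1/\epsilon)$. For $n\ge3$ a convex quadratic is also given on which CARTopt itself, started from a uniform sample of a level set, needs $\Omega(\kappa^{n-2})$ evaluations to find another point of that set. This is the order of pure random search.

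**Keywords** Partitioning random search · CARTopt · Householder reflections · Plane rotations · Lower bounds

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb{R}^n} f(x), \tag{1}$$

where $n\ge2$ and only function values are available. The level sets of $f$ are written $K(t)=\{x: f(x)\le t\}$, and $m(\cdot)$ is Lebesgue measure.

The CARTopt algorithm of Robertson, Price and Reale [14] labels its best points as low and separates them from the other points with a classification tree. The next batch is drawn from the boxes which hold low points. These boxes are intended to approximate a level set. It is shown in [14] that, for lower semi-continuous $f$ and under boundedness assumptions, the cluster points of the iterates are almost surely essential local minimizers. Like the later result of Bouchet, Audet and Bourdin [6], this rests on searching a ball of fixed radius and gives no rate.

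The efficiency of the sampling depends on how well the boxes fit. To improve the fit, CARTopt first applies a Householder reflection which sends the dominant principal axis of the low points to a coordinate axis. This paper asks how much that transform achieves, and how much any other transform of limited complexity could achieve.

**Definition 1** (Transform family) A transform family with $p$ parameters is a non-empty semialgebraic set $\mathcal{G}$ of invertible $n\times n$ matrices, of dimension at most $p$. A $G$-box is a set $R$ such that $GR$ is a compact axis-parallel box of positive volume. A $\mathcal{G}$-box is a $G$-box for some $G\in\mathcal{G}$.

The position and side lengths of a box are not counted as parameters, and different boxes may use different transforms. One example is the set $\mathcal{R}_p$ of products of $p$ plane (Givens) rotations, each acting on two coordinates. Another is the set $\mathcal{H}_r$ of products of at most $r$ reflections. Sparse triangular matrices and low rank modifications of the identity are also included, however badly conditioned. Some regularity of $\mathcal{G}$ is needed, because a single curve can be dense in the rotation group.

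CARTopt delivers a sample point by selecting a box with probability proportional to its volume and then sampling that box uniformly. This suggests two measures of fit.

**Definition 2** (Coverage and yield) The coverage and the yield of boxes $R_1,\dots,R_J$ for a set $K$ are, respectively,

$$\frac{m\bigl(K\cap\bigcup_i R_i\bigr)}{m(K)}\qquad\text{and}\qquad\frac{\sum_i m(K\cap R_i)}{\sum_i m(R_i)}.$$

The yield is the probability that a delivered point lies in $K$.

Exact sampling of the level sets is the pure adaptive search of Patel, Smith and Zabinsky [13], which converges linearly on convex problems. If the orientation is unrestricted, every convex body fills a fraction of some enclosing box which depends only on $n$; see Barequet and Har-Peled [3]. Dimitrov et al. [8] compare the box given by all the principal axes with the best box. At the other extreme, Anikin et al. [2] show that an axis-parallel box splitting method can fail on convex quadratics.

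Between these extremes, restricted covariance models are used in evolution strategies [1]. Cao, Bachega and Bouman [7] select plane rotations greedily to reduce the matrix quantity studied in Sect. 3. Rusu [15] and Frerix and Bruna [10] study approximation in matrix norms by short products of reflections or rotations. To our knowledge, the dependence of the best possible fit on the number of parameters has not been determined.

For an integer $0\le p\le\binom n2$ define

$$\mu=\mu(n,p)=n-s-\frac qs,\qquad\text{where } p=\binom s2+q,\quad 1\le s\le n-1,\quad 0\le q\le s. \tag{2}$$

When $p$ has two such representations they give the same value. The exponent falls from $n-1$ at $p=0$ to zero at $p=\binom n2$. The results are as follows.

(i) For every family with $p$ parameters, some ellipsoids of aspect ratio $\kappa$ need $\Omega(\kappa^\mu)$ boxes for a fixed positive coverage and yield. With $\mathcal{R}_p$, $O(\kappa^\mu)$ boxes suffice for every convex body (Theorem 10).

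(ii) For every such family there is a convex function on which any search with boundedly many boxes and a fixed positive coverage needs $\Omega(\epsilon^{-\mu})$ evaluations (Theorem 12). Such a search cannot converge linearly on all convex functions with fewer than $n-1$ reflections (Corollary 13).

(iii) If $\mu>0$ and a box containing the initial level set is given, a search using $\mathcal{R}_p$ attains the bound in (ii) on every convex function, with high probability and up to a factor $\ln\ln(1/\epsilon)$ (Theorem 14).

(iv) For $n\ge3$, unmodified CARTopt can need $\Omega(\kappa^{n-2})$ evaluations to improve a training set drawn uniformly from an ellipsoidal level set (Theorem 15). Coverage is not assumed here.

The dimension is fixed throughout, and $c$ and $C$ denote positive constants which may change from line to line.

Section 2 reduces the fit of boxes to a matrix quantity, and Sect. 3 finds how small $p$ parameters can make it. The number of boxes is treated in Sect. 4 and the number of evaluations in Sect. 5. The example for CARTopt is in Sect. 6. Particular transforms are compared in Sect. 7, and Sect. 8 concludes.

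## 2 Boxes and convex level sets

**Definition 3** (Defect and aspect ratio) Let $A$ be positive definite with eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2$, where $\sigma_i>0$. Its aspect ratio is $\sigma_1/\sigma_n$ and its defect is

$$\Delta(A)=\Bigl(\frac{A_{11}A_{22}\cdots A_{nn}}{\det A}\Bigr)^{1/2}.$$

The aspect ratio of a convex body is that of the covariance matrix of its uniform distribution.

Hadamard's inequality gives $\Delta(A)\ge1$. Also $\Delta(DAD)=\Delta(A)$ for every invertible diagonal matrix $D$.

Two facts about a convex body $K$ are needed. Let $\bar x$ be its centroid, $\Sigma$ its covariance matrix and $\mathbb{B}$ the unit ball. Kannan, Lovász and Simonovits [11, Theorem 4.1] show that

$$\bar x+\Sigma^{1/2}\mathbb{B}\subseteq K\subseteq\bar x+(n+1)\Sigma^{1/2}\mathbb{B}. \tag{3}$$

Hence $m(K)$ and $\sqrt{\det\Sigma}$ agree up to factors depending only on $n$. Secondly, if $K$ has width $w$ in the direction normal to a hyperplane $F$, then

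$$m_{n-1}(K\cap F)\le n\,m(K)/w. \tag{4}$$

This holds because $K$ contains two cones on opposite sides of the base $K\cap F$ whose heights sum to $w$.

**Lemma 4** *Let $K$ be a convex body with covariance matrix $\Sigma$, let $G$ be invertible, and set $S=G\Sigma G^{\mathsf T}$. Let $0<\theta\le1$. The following hold with $c$ and $C$ depending only on $n$.*

(a) *A $G$-box $R$ with $m(R\cap K)\ge\theta\,m(K)$ has $m(R)\ge c\,\theta^n\Delta(S)\,m(K)$.*

(b) *A $G$-box $R$ with $m(R\cap K)\ge\theta\,m(R)$ has $m(R)\le C\theta^{-n}m(K)/\Delta(S^{-1})$.*

(c) *If $\theta<1$, then $K$ is covered with yield at least $\theta$ by at most $C_{n,\theta}\,\Delta(S^{-1})$ $G$-boxes with disjoint interiors.*

*Proof* Replacing $K$ by $GK$ preserves ratios of volumes. So assume that $G=I$ and $\Sigma=S$, and put the centroid at the origin. Let $w_1,\dots,w_n$ be the side lengths of $R$.

(a) By (3), the width of $K$ along the $j$th axis is at least $2\sqrt{S_{jj}}$. Integrating (4) across $R$ gives $w_j\ge2\theta\sqrt{S_{jj}}/n$. Hence $m(R)\ge(2\theta/n)^n\Delta(S)\sqrt{\det S}$.

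(b) Set $b_j=((S^{-1})_{jj})^{-1/2}$, so that $\prod_jb_j=\sqrt{\det S}/\Delta(S^{-1})$. By (3), every chord of $K$ parallel to the $j$th axis has length at most $2(n+1)b_j$. Fubini's theorem gives $\theta w_j\le2(n+1)b_j$. Now multiply over $j$.

(c) Set $u=\theta^{-1/n}-1$ and take a grid whose cells have sides $ub_j/n$. Each cell has diameter at most $u$ in the norm $(x^{\mathsf T}S^{-1}x)^{1/2}$. By (3), the cells which meet $K$ lie in $K+uS^{1/2}\mathbb{B}\subseteq(1+u)K$. Their total volume is therefore at most $m(K)/\theta$. Dividing by the volume of one cell bounds their number. $\square$

## 3 Transforms with $p$ parameters

By Lemma 4, the task of a transform is to make $\Delta(GAG^{\mathsf T})$ small for a given positive definite matrix $A$. Write

$$A=V\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)V^{\mathsf T},\qquad\sigma_1\ge\dots\ge\sigma_n>0, \tag{5}$$

where $V$ belongs to the orthogonal group $O(n)$ and has columns $v_1,\dots,v_n$. Define

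$$\Phi_p(\sigma)=\min\Bigl\{\prod_{j=1}^n\frac{\sigma_{\nu_j+1}}{\sigma_j}\;:\;\nu_j\in\{0,\dots,j-1\},\ \sum_{j=1}^n\nu_j\le p\Bigr\}. \tag{6}$$

It is shown first that $p$ plane rotations always achieve the defect $\Phi_p(\sigma)$. It is then shown that, for almost every $V$, a given family with $p$ parameters improves on this by at most a constant factor.

### 3.1 Plane rotations

**Theorem 5** *For every $A$ as in (5) there is $G\in\mathcal{R}_p$ with $\Delta(GAG^{\mathsf T})\le\Phi_p(\sigma)$.*

*Proof* Let $\nu$ attain the minimum in (6). Start from $G=I$ and treat $j=n,n-1,\dots,1$ in turn. If $\nu_j=0$, do nothing. Otherwise rows $j-\nu_j,\dots,j$ of $G$ span a space of dimension $\nu_j+1$, which contains a unit vector orthogonal to $v_1,\dots,v_{\nu_j}$. Using $\nu_j$ plane rotations among these rows, make this vector the $j$th row. Later steps leave that row unchanged.

At most $p$ rotations are used, and rotations through the angle zero make up the number. At the end $(GAG^{\mathsf T})_{jj}\le\sigma_{\nu_j+1}^2$ for every $j$, while $\det(GAG^{\mathsf T})=\prod_j\sigma_j^2$. $\square$

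**Lemma 6** *Let $s$, $q$ and $\mu$ be as in (2). The maximum of $\Phi_p(\sigma)$ subject to $\sigma_1/\sigma_n\le\kappa$ is $\kappa^\mu$. It is attained at $\sigma_i=\kappa^{-\alpha_i}$, where $\alpha_i=\min\{i-1,s\}/s$.*

*Proof* For the upper bound, let $I\subseteq\{1,\dots,s\}$ index $q$ largest ratios among $\sigma_1/\sigma_2,\dots,\sigma_s/\sigma_{s+1}$. For $1\le i\le s$ set $\nu_{i+1}=i$ if $i\in I$, and $\nu_{i+1}=i-1$ otherwise. Set the remaining $\nu_j$ to zero. Then $\sum_j\nu_j=\binom s2+q=p$, and

$$\Phi_p(\sigma)\le\prod_{i\le s,\ i\notin I}\frac{\sigma_i}{\sigma_{i+1}}\ \prod_{j>s+1}\frac{\sigma_1}{\sigma_j}\le\kappa^{(s-q)/s}\,\kappa^{n-s-1}=\kappa^\mu.$$

For the stated $\sigma$ and any admissible $\nu$, we have $\sigma_{\nu_j+1}\ge\kappa^{-\nu_j/s}$. The product in (6) is thus at least $\kappa$ to the power

$$\sum_{i=1}^n\alpha_i-\frac ps=\Bigl(\frac{s-1}2+n-s\Bigr)-\Bigl(\frac{s-1}2+\frac qs\Bigr)=\mu.\qquad\square$$

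### 3.2 General families

The following standard properties of semialgebraic sets and maps are used [5, 9].

(S1) Dimension is additive over products and is not increased by semialgebraic maps. If every fibre of a semialgebraic map $X\to Y$ has dimension at most $k$, then $\dim X\le\dim Y+k$.

(S2) If $X$ is non-empty, then $\dim(\overline X\setminus X)<\dim X$.

(S3) From a semialgebraic family of non-empty sets, one point of each set can be selected by a semialgebraic map.

(S4) A semialgebraic function on $(0,1)$ either vanishes near $0$, or is asymptotic to $b\tau^a$ as $\tau\to0$, with $b\ne0$ and $a$ rational.

Statements about almost every $V$ refer to Haar measure on $O(n)$. Semialgebraic subsets of $O(n)$ of dimension less than $\binom n2$ have measure zero.

The next lemma combines the usual dimension count for Schubert varieties with a genericity argument of the kind used by Valiant [16] for rigid matrices. The leading zeros of a row are the entries before its first non-zero entry.

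**Lemma 7** *Let $\mathcal{Q}\subseteq O(n)$ be semialgebraic of dimension at most $p$. For almost every $V$, every matrix $QV$ with $Q\in\mathcal{Q}$ has at most $p$ leading zeros in total.*

*Proof* For $\nu\in\{0,\dots,n-1\}^n$, let $Z_\nu$ be the set of $U\in O(n)$ whose $j$th row has at least $\nu_j$ leading zeros for each $j$. Suppose that $Z_\nu$ is non-empty, and order the rows so that $\nu_1\le\dots\le\nu_n$.

Rows $j,\dots,n$ are orthonormal and lie in a coordinate subspace of dimension $n-\nu_j$. Hence

$$\nu_j\le j-1. \tag{7}$$

Once the later rows are chosen, row $j$ lies on a sphere of dimension $j-1-\nu_j$. By (S1), $\dim Z_\nu\le\binom n2-\sum_j\nu_j$.

If $QV\in Z_\nu$, then $V$ lies in the image of $\mathcal{Q}\times Z_\nu$ under $(Q,U)\mapsto Q^{\mathsf T}U$. When $\sum_j\nu_j>p$ this image has dimension less than $\binom n2$. There are only finitely many $\nu$. $\square$

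A general family need not be orthogonal or compact. A skew box can be replaced by an orthogonal box along its principal axes, but those axes also depend on the $n$ side lengths, which would spoil the count. The proof below avoids this by rounding the side lengths to rational powers of a single variable.

**Theorem 8** *Let $\mathcal{G}$ be a transform family with $p$ parameters. For almost every $V\in O(n)$ there is $c>0$ such that*

$$\Delta(GAG^{\mathsf T})\ge c\,\Phi_p(\sigma)$$

*for all $G\in\mathcal{G}$ and all $\sigma_1\ge\dots\ge\sigma_n>0$, where $A$ is given by (5).*

*Proof* By (S3) there is a semialgebraic map which assigns to each invertible matrix $B$ an orthogonal matrix $Q(B)$ such that $Q(B)B^{\mathsf T}BQ(B)^{\mathsf T}$ is diagonal. For $a\in\mathbb{Q}^n$ let $D_a(\tau)=\operatorname{diag}(\tau^{a_1},\dots,\tau^{a_n})$, and define

$$X_a=\bigl\{\bigl(Q(D_a(\tau)G),\tau\bigr):G\in\mathcal{G},\ 0<\tau<1\bigr\},\qquad\mathcal{Q}_a=\bigl\{Q:(Q,0)\in\overline{X_a}\bigr\}.$$

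By (S1), $\dim X_a\le p+1$. Since $\mathcal{Q}_a\times\{0\}\subseteq\overline{X_a}\setminus X_a$, (S2) gives $\dim\mathcal{Q}_a\le p$. There are countably many $a$, so almost every $V$ satisfies the conclusion of Lemma 7 for all the sets $\mathcal{Q}_a$ at once. Fix such a $V$.

Suppose that no $c$ has the stated property. By (S3) there are semialgebraic curves $G=G(\tau)\in\mathcal{G}$ and $\sigma=\sigma(\tau)$, with corresponding matrices $A=A(\tau)$, such that

$$\Delta(GAG^{\mathsf T})<\tau\,\Phi_p(\sigma)\qquad(0<\tau<1). \tag{8}$$

By (S4) there is $a\in\mathbb{Q}^n$ such that, with $B=D_a(\tau)G$, every diagonal entry of $BAB^{\mathsf T}$ has a finite positive limit as $\tau\to0$.

Put $Q=Q(B)$. Then $B=U\Lambda Q$ with $U$ orthogonal and $\Lambda$ positive diagonal. The matrix

$$\Lambda QAQ^{\mathsf T}\Lambda=U^{\mathsf T}BAB^{\mathsf T}U$$

has the same determinant and trace as $BAB^{\mathsf T}$. In particular its diagonal entries stay bounded. The defect is unchanged by diagonal scaling, so for small $\tau$

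$$\Delta(QAQ^{\mathsf T})=\Delta(U^{\mathsf T}BAB^{\mathsf T}U)\le C\Delta(BAB^{\mathsf T})=C\Delta(GAG^{\mathsf T}). \tag{9}$$

The curve $Q$ is bounded and semialgebraic. By (S4) it has a limit $Q_0$ as $\tau\to0$, and $Q_0\in\mathcal{Q}_a$. Let $\nu_j$ be the number of leading zeros in row $j$ of $Q_0V$. The choice of $V$ gives $\sum_j\nu_j\le p$. By (7), the increasing rearrangement of $\nu$ is therefore admissible in (6).

There is $\gamma>0$ such that $|(QV)_{j,\nu_j+1}|\ge\gamma$ for all $j$ and all small $\tau$. Hence

$$(QAQ^{\mathsf T})_{jj}=\sum_i(QV)_{ji}^2\,\sigma_i^2\ge\gamma^2\sigma_{\nu_j+1}^2,$$

and so $\Delta(QAQ^{\mathsf T})\ge\gamma^n\Phi_p(\sigma)$. With (8) and (9) this gives $\gamma^n<C\tau$ for all small $\tau$, which is impossible. $\square$

Theorem 8 and Lemma 6 will be applied in the following form. There are $V\in O(n)$, $c>0$ and $0=\alpha_1\le\dots\le\alpha_n=1$ with $\sum_i\alpha_i\ge\mu$, such that

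$$\Delta(GA_\kappa G^{\mathsf T})\ge c\,\kappa^\mu\quad\text{for all }G\in\mathcal{G},\ \kappa\ge1,\qquad\text{where }A_\kappa=V\operatorname{diag}(\kappa^{-2\alpha_i})V^{\mathsf T}. \tag{10}$$

### 3.3 Reflections

A product of a few reflections fixes a large subspace. This gives a second bound, which is stronger when $r$ is small compared with $n$.

**Lemma 9** (a) *For $r\le n-2$, the family $\mathcal{H}_r$ has $\binom n2-1$ parameters.*

(b) *For $2r+1<n$, the family $\mathcal{H}_r$ satisfies (10) with $n-2r-1$ in place of $\mu$.*

*Proof* (a) Every member of $\mathcal{H}_r$ fixes some plane pointwise. It is determined by that plane and an orthogonal map of the complement. The dimension is thus at most $2(n-2)+\binom{n-2}2=\binom n2-1$.

(b) Take $\alpha_i=0$ for $i\le r+1$ and $\alpha_i=1$ otherwise. Let $Y$ consist of the first $r+1$ columns of $V$. Choose $V$ so that every $r+1$ rows of $Y$ form an invertible matrix, and let $\gamma>0$ be the least singular value of these matrices.

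For $G\in\mathcal{H}_r$, the matrix $(G-I)Y$ has rank at most $r$. So $GYy=Yy$ for some unit vector $y$. At most $r$ entries of $Yy$ are smaller than $\gamma/\sqrt{r+1}$ in absolute value. Since $A_\kappa\succeq Yyy^{\mathsf T}Y^{\mathsf T}$, at least $n-r$ diagonal entries of $GA_\kappa G^{\mathsf T}$ are at least $\gamma^2/(r+1)$. The others are at least $\kappa^{-2}$. Finally $\sqrt{\det A_\kappa}=\kappa^{-(n-r-1)}$, so the defect is at least $c\,\kappa^{n-2r-1}$. $\square$

## 4 Size of the partition

The purpose of the transform in [14] is to reduce the number of sub-regions. The next theorem gives the limit of this reduction. Its lower bound does not depend on how the boxes are found, and allows them to overlap.

**Theorem 10** *Let $0<\theta<1$ and $\mu=\mu(n,p)$.*

(a) *For every transform family $\mathcal{G}$ with $p$ parameters there is $c>0$, depending only on $\mathcal{G}$, with the following property. For each $\kappa\ge1$ there is an ellipsoid of aspect ratio $\kappa$ for which coverage and yield at least $\theta$ require at least $c\,\theta^{n+1}\kappa^\mu$ $\mathcal{G}$-boxes.*

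(b) *Every convex body of aspect ratio $\kappa$ is covered, with yield at least $\theta$, by at most $C_{n,\theta}\,\kappa^\mu$ boxes which have disjoint interiors and share one transform $G\in\mathcal{R}_p$.*

*Proof* (a) The family $\{G^{-\mathsf T}:G\in\mathcal{G}\}$ also has $p$ parameters. Take $A_\kappa$ from (10) for this family, and let $K=\{x:x^{\mathsf T}A_\kappa x\le1\}$. Its covariance matrix $\Sigma$ is a multiple of $A_\kappa^{-1}$. Hence

$$\Delta\bigl((G\Sigma G^{\mathsf T})^{-1}\bigr)=\Delta(G^{-\mathsf T}A_\kappa G^{-1})\ge c\,\kappa^\mu\qquad(G\in\mathcal{G}).$$

Let $R_1,\dots,R_J$ have coverage and yield at least $\theta$, and set $L=\sum_im(R_i\cap K)$. The coverage gives $L\ge\theta\,m(K)$. Because of the yield, the boxes with $m(R_i\cap K)<\theta\,m(R_i)/2$ contribute at most $L/2$ to $L$. By Lemma 4(b), each of the other boxes contributes at most $C\theta^{-n}\kappa^{-\mu}m(K)$. The bound on $J$ follows.

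(b) Apply Theorem 5 and Lemma 6 to $A=\Sigma^{-1}$, and then use Lemma 4(c). Here $G^{-\mathsf T}=G$. $\square$

## 5 Complexity analysis

CARTopt has at most one low sub-region for each low point, so its number of boxes is bounded. When such a search keeps covering the level set, a poor fit is paid for in function evaluations.

### 5.1 The lower bound

**Definition 11** (Box search and covering step) A box search starts from a point $x_0$. At step $k\ge1$ it chooses finitely many boxes, selects one with probability proportional to volume, and draws $x_k$ uniformly from it. For $0<\theta\le1$, the step is $\theta$-covering if the boxes have coverage at least $\theta$ for some level set $K(t)$ with $t\ge\min_{i<k}f(x_i)$.

The choice of boxes may be random and may depend on the whole history. It may even use complete knowledge of $f$.

**Theorem 12** *Let $\mathcal{G}$ be a transform family with $p$ parameters, and let $\mu=\mu(n,p)$. There are a constant $C$ and a convex function $f:\mathbb{R}^n\to\mathbb{R}$, with bounded level sets and minimum zero, for which the following holds. Let $0<\epsilon<1$ and $f(x_0)>\epsilon$, and let a box search use at most $J$ $\mathcal{G}$-boxes at each step. The probability that it first reaches $K(\epsilon)$ within $k$ steps, and does so on a $\theta$-covering step, is at most*

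$$CJ^{n+1}\theta^{-n}k\,\epsilon^\mu.$$

*In particular, if $J$ and $\theta$ are fixed and all steps are $\theta$-covering, then success with probability $1/2$ requires $\Omega(\epsilon^{-\mu})$ evaluations.*

*Proof* Take $V$ and $\alpha$ from (10), and put $a=\sum_i\alpha_i\ge\mu$. Define

$$f(x)=\max_i\psi_i(v_i^{\mathsf T}x),\qquad\psi_i(y)=\begin{cases}|y|^{1/\alpha_i}&\text{if }\alpha_i>0,\\ \max\{|y|-1,0\}&\text{if }\alpha_i=0.\end{cases}$$

This function is convex because $\alpha_i\le1$.

For $0<t\le1$, the set $K(t)$ is a box along $v_1,\dots,v_n$. Its $i$th half side is $t^{\alpha_i}$ if $\alpha_i>0$, and $1+t$ otherwise. Thus $2^nt^a\le m(K(t))\le4^nt^a$. Its covariance matrix $\Sigma$ satisfies $A_{1/t}\preceq3\Sigma\preceq4A_{1/t}$. By (10),

$$\Delta(G\Sigma G^{\mathsf T})\ge2^{-n}c\,t^{-\mu}\qquad(G\in\mathcal{G}).$$

Consider a $\theta$-covering step taken before $K(\epsilon)$ has been reached. One of its boxes, $R$, contains a fraction at least $\theta/J$ of some $K(t)$ with $t>\epsilon$. If $t\le1$, Lemma 4(a) gives

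$$m(R)\ge c(\theta/J)^nt^{a-\mu}\ge c(\theta/J)^n\epsilon^{a-\mu}.$$

If $t>1$, the final bound holds because $m(R)\ge(\theta/J)\,m(K(1))$.

Given the history and the boxes, the new point therefore lies in $K(\epsilon)$ with probability at most

$$\frac{J\,m(K(\epsilon))}{m(R)}\le CJ^{n+1}\theta^{-n}\epsilon^\mu.$$

Summing over the first $k$ steps completes the proof. $\square$

**Corollary 13** *For $\mathcal{G}=\mathcal{H}_r$ with $r\le n-2$, Theorems 10(a) and 12 hold with the exponent*

$$\max\{n-2r-1,\ 1/(n-1)\}.$$

*Proof* Both proofs use only (10), and $\mathcal{H}_r$ is unchanged by $G\mapsto G^{-\mathsf T}$. Apply Lemma 9, noting that $\mu\bigl(n,\binom n2-1\bigr)=1/(n-1)$. $\square$

The range of $r$ cannot be extended. Householder triangularization reduces $V$ to a diagonal matrix with $n-1$ reflections, so $\mathcal{H}_{n-1}$ always contains a transform with defect one.

### 5.2 A matching algorithm

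The search in Fig. 1 uses one box at a time and only compares function values. As in CARTopt, the orientation comes from the scatter matrix of the low points. Enlarging the covariance ellipsoid of such points to enclose a level set is a device from nested sampling [12]; see also [4].

> 1. Choose $p$, $\beta\in(0,1)$, $x_0$ and an axis-parallel box $\mathcal{L}_0\supseteq K(f(x_0))$. Set $t_0=f(x_0)$.
> 2. For $k=0,1,2,\dots$
>
>    (a) Sample $\mathcal{L}_k$ uniformly until $M_k=\lceil C_0\ln((k+2)/\beta)\rceil$ points with $f\le t_k$ have been found.
>
>    (b) Let $t_{k+1}$ be the $\lceil M_k/2\rceil$th smallest of their values. Let $\bar\omega$ be their mean, and let $\hat\Sigma$ be their scatter matrix divided by $M_k$.
>
>    (c) Compute $G\in\mathcal{R}_p$ for $A=\hat\Sigma$ as in Theorem 5.
>
>    (d) Set $\mathcal{L}_{k+1}=\{x:|(G(x-\bar\omega))_j|\le3(n+1)(G\hat\Sigma G^{\mathsf T})_{jj}^{1/2}\text{ for all }j\}$.

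**Fig. 1** Box search with $p$ plane rotations

**Theorem 14** *There is $C_0$, depending only on $n$, for which the following holds. Let $f:\mathbb{R}^n\to\mathbb{R}$ be convex with bounded level sets and minimum $f_*<f(x_0)$, and let $\epsilon>0$ be sufficiently small. With probability at least $1-\beta$, the search in Fig. 1 reaches $K(f_*+\epsilon)$ using only $1$-covering steps, and its number of evaluations is at most*

$$C\epsilon^{-\mu}\ln\ln(1/\epsilon)\quad\text{if }\mu>0,\qquad C\ln(1/\epsilon)\ln\ln(1/\epsilon)\quad\text{if }\mu=0.$$

*Here $\mu=\mu(n,p)$, and $C$ depends only on $n$, $f$, $x_0$, $\mathcal{L}_0$ and $\beta$.*

*Proof* Assume that $f_*=f(0)=0$. Convexity gives

$$K(t')\supseteq(t'/t)K(t)\qquad(0<t'\le t). \tag{11}$$

So for $0<t\le t_0$, the set $K(t)$ contains a ball of radius $ct$ and lies in $K(t_0)$. By (3), its aspect ratio is at most $C/t$.

Write $K_k=K(t_k)$, with covariance matrix $\Sigma_k$. Call iteration $k$ *good* if

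$$\tfrac12\Sigma_k\preceq\hat\Sigma\preceq2\Sigma_k,\qquad m(K_{k+1})\ge\tfrac14m(K_k),\qquad m(\{f<t_{k+1}\})\le\tfrac34m(K_k). \tag{12}$$

Call it *active* if $t_k>\epsilon$ and all earlier iterations were good.

A good active iteration has three consequences. Firstly, $\bar\omega\in K_k$, so (3) and (12) give

$$(x-\bar\omega)^{\mathsf T}\hat\Sigma^{-1}(x-\bar\omega)\le8(n+1)^2\qquad(x\in K_k).$$

The Cauchy–Schwarz inequality then shows that $K_{k+1}\subseteq K_k\subseteq\mathcal{L}_{k+1}$. Secondly, Theorem 5 and Lemma 6 give

$$m(\mathcal{L}_{k+1})=(6n+6)^n\Delta(G\hat\Sigma G^{\mathsf T})\sqrt{\det\hat\Sigma}\le Ct_k^{-\mu}m(K_{k+1}). \tag{13}$$

Thirdly, (11) and the last part of (12) give $t_{k+1}\le(3/4)^{1/n}t_k$.

It follows that $K_k\subseteq\mathcal{L}_k$ in every active iteration. Its steps are therefore $1$-covering. Given the past, its $M_k$ low points are independent and uniform on $K_k$.

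Next, an active iteration is unlikely to fail (12). Map $K_k$ affinely so that it has centroid zero and covariance $I$. By (3) the low points then have norm at most $n+1$. Hoeffding's inequality, applied to their first and second moments, shows that the first part of (12) fails with probability at most $C_n\exp(-c_nM_k)$.

If the second or third part fails, then at least half of the values lie strictly below the lower quartile of $f$ on $K_k$, or strictly above the upper quartile. Each of these events has probability at most $\exp(-M_k/8)$. For large $C_0$ the total is at most $\beta/(2(k+2)^2)$. Hence all active iterations are good with probability at least $1-\beta/2$. On that event the last active iteration evaluates a point with $f\le\epsilon$.

It remains to count evaluations. The values $t_k$ of the active iterations decrease at least geometrically and exceed $\epsilon$. So there are $O(\ln(1/\epsilon))$ active iterations, and each has $M_k=O(\ln\ln(1/\epsilon))$. By (13), the expected cost of active iteration $k$ given the past is at most $CM_kt_k^{-\mu}$. The case $k=0$ is absorbed in $C$.

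On every run, the sum of $t_k^{-\mu}$ over the active iterations is $O(\epsilon^{-\mu})$ if $\mu>0$, and $O(\ln(1/\epsilon))$ if $\mu=0$. This bounds their expected total cost. Markov's inequality, with failure probability $\beta/2$, gives the result. $\square$

## 6 An example for CARTopt

CARTopt does not guarantee any coverage, so Theorem 12 does not by itself bound its running time. A direct bound is given here. It uses the option in [14] of supplying an initial training set $T_1$.

Let $N$ be the batch size and $\phi$ the low fraction, so that there are $\ell=\lfloor\phi N\rfloor$ low points. The recommended values give $\ell=16$. Let $h$ be the radius of the initial cube and $\delta$ the minimum sub-region radius. Only the following features of the algorithm [14, Sects. 2–6] are needed.

(F1) The low points are the $\ell$ best known points. The boxes are axis-parallel after the reflection $H$ which exchanges the first coordinate vector $e_1$ with a dominant unit eigenvector of the scatter matrix of the low points.

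(F2) Each low point is assigned to a low sub-region. A sub-region with two or more low points still contains them after every modification. While its infinite bounds are being replaced, test points are drawn uniformly from faces of boxes which contain these low points.

(F3) A sub-region with one low point is replaced by a cube. Its volume is at least $1/\ell$ of the total volume of the non-singleton sub-regions. If there are none, the total volume from the previous iteration is used instead, starting from $(2h)^n$.

(F4) Every other new point is drawn uniformly from the initial cube or from a low sub-region.

Let $n\ge3$. Choose a two-dimensional subspace $W$ which is orthogonal to $e_1$ and contains $(0,1,\dots,1)^{\mathsf T}$. Let $P$ be the orthogonal projection onto $W$, and set

$$f_\kappa(x)=\|Px\|^2+\kappa^2\|x-Px\|^2,\qquad K=\{x:f_\kappa(x)\le1\}. \tag{14}$$

The ellipsoid $K$ has aspect ratio $\kappa$ and volume $m(\mathbb{B})\kappa^{2-n}$. Pure random search on $[-1,1]^n$ finds a point of $K$ in $O(\kappa^{n-2})$ expected evaluations.

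**Theorem 15** *Let $n\ge3$, $\ell\ge3$, $h>0$ and $0<\beta<1$. There is $c>0$, independent of $\kappa$, $\delta$ and the rule for choosing splits, for which the following holds for all $\kappa\ge1$. Apply CARTopt to $f_\kappa$, where $T_1$ consists of $\ell$ independent uniform points of $K$ and includes $x_0$. With probability at least $1-\beta$, none of the first $\lfloor c\,\kappa^{n-2}\rfloor$ new points lies in $K$.*

*Proof* Write the points of $T_1$ as $\omega_i=Pu_i+\kappa^{-1}(u_i-Pu_i)$, where the $u_i$ are independent and uniform on $\mathbb{B}$. As $\kappa\to\infty$ they tend to $y_i=Pu_i$. These limits have a rotation invariant density on $W$. Let $\mathcal{M}$ be their scatter matrix.

Almost surely no difference $y_i-y_j$ with $i\ne j$ is zero or an eigenvector of $\mathcal{M}$. Indeed, in orthonormal coordinates on $W$, the determinant of the pair $y_1-y_2$, $\mathcal{M}(y_1-y_2)$ is a polynomial in the points. It does not vanish at

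$$y_1=(1,0),\qquad y_2=(-1,0),\qquad y_3=\dots=y_\ell=(1,1),$$

where the off-diagonal entry of $\mathcal{M}$ is $2(\ell-2)/\ell$. In particular the two eigenvalues of $\mathcal{M}$ on $W$ are almost surely distinct.

Let $d,d'\in W$ be unit eigenvectors, with $d$ dominant. The line spanned by $d'$ is uniformly distributed in $W$, and none of $e_2,\dots,e_n$ is orthogonal to $W$. So coordinates $2,\dots,n$ of $d'$ are almost surely non-zero.

The reflection which exchanges $d$ and $e_1$ fixes $d'$, because $d'$ is orthogonal to both. It maps a difference $y_i-y_j=\xi d+\xi'd'$ to $\xi e_1+\xi'd'$. Since $\xi\xi'\ne0$, all $n$ coordinates of this vector are non-zero. This holds for either sign of $d$.

An eigenvector with a simple eigenvalue depends continuously on the matrix, up to sign. Hence there are $\gamma>0$ and $\kappa_0$ such that, for each $\kappa\ge\kappa_0$, the following has probability at least $1-\beta/2$:

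$$\text{every coordinate of }H(\omega_i-\omega_j),\ i\ne j,\text{ is at least }\gamma\text{ in absolute value.} \tag{15}$$

Assume (15), and follow the run until a new point falls in $K$. Until then the low points remain $\omega_1,\dots,\omega_\ell$, so (15) applies at every iteration.

Any $H$-box containing two low points has all its sides at least $\gamma$. Put $v=\min\{\gamma^n,(2h)^n\}$. If an iteration has a non-singleton sub-region, the total volume of its sub-regions is at least $v$. Otherwise it has $\ell$ cubes, and by (F3) their total volume is at least that of the previous iteration. By induction the total is always at least $v$. Every low sub-region therefore has volume at least $v/\ell$. A point drawn as in (F4) lies in $K$ with conditional probability at most $\ell\,m(K)/v$.

A face in (F2) has $(n-1)$-dimensional volume at least $\gamma^{n-1}$. By (15), the width of $K$ normal to that face is at least $\gamma$. By (4), a test point lies in $K$ with conditional probability at most $n\,m(K)/\gamma^n$.

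Thus, for $\kappa\ge\kappa_0$, one of the first $k$ new points lies in $K$ with probability at most $\beta/2+Ck\kappa^{2-n}$. Choose $c\le\beta/(2C)$ with $c\,\kappa_0^{n-2}<1$. The second condition makes the claim empty for $\kappa<\kappa_0$. $\square$

When $\ell\ge n+1$, the training set does contain enough information to sample $K$ efficiently. Let $\mathcal{M}$ now be the scatter matrix of $T_1$. The bounding box of $T_1$ along all the eigenvectors of $\mathcal{M}$ has volume at most $2^n\sqrt{\det\mathcal{M}}$. The Cauchy–Binet formula gives

$$\det\mathcal{M}\le\binom\ell n\bigl(n!\,m(\operatorname{conv}T_1)\bigr)^2.$$

Since $\operatorname{conv}T_1\subseteq K$, the yield of this box is at least $\bigl(2^nn!\binom\ell n^{1/2}\bigr)^{-1}$ for every $\kappa$.

For $n=3$ the example is $\kappa^2x_1^2+x_2^2+x_3^2$. Its level sets fill the fraction $\pi/6$ of an axis-parallel box, so here the reflection destroys an alignment which was already present.

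## 7 Comparison of transforms and discussion

Table 1 lists the exponent of $\kappa$ in the worst case defect of several transforms, for $n\ge3$.

**Table 1** Worst case exponents

| Transform | Parameters | Exponent |
|---|---|---|
| None | $0$ | $n-1$ |
| Reflection of the dominant axis (CARTopt) | $n-1$ | $n-2$ |
| Best single reflection | $n-1$ | between $n-3$ and $n-3+\frac1{n-1}$ |
| One plane rotation | $1$ | $n-2$ |
| Three plane rotations | $3$ | $n-3$ |
| $n-1$ plane rotations | $n-1$ | $n-\sqrt{2n}+O(1)$ |
| $\binom n2-1$ plane rotations | $\binom n2-1$ | $\frac1{n-1}$ |
| All principal axes | $\binom n2$ | $0$ |

Only the two rows for reflections need further comment. Sending an eigenvector of $A$ to a coordinate axis leaves a block of order $n-1$, whose diagonal entries are at most its largest eigenvalue. Aligning $v_1$ therefore gives a defect at most $(\kappa\sigma_2/\sigma_1)^{n-2}\le\kappa^{n-2}$.

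This order is attained. In the notation of Sect. 6, let $d,d'$ be an orthonormal basis of $W$ with $d'$ parallel to $(0,1,\dots,1)^{\mathsf T}$, and take

$$A=4dd^{\mathsf T}+d'd'^{\mathsf T}+\kappa^{-2}(I-P).$$

The aspect ratio is $2\kappa$, every diagonal entry of $HAH$ is at least $1/(n-1)$, and $\sqrt{\det A}=2\kappa^{2-n}$.

Aligning $v_n$ instead gives a defect at most $(\sigma_1/\sigma_2)\kappa^{n-3}$. Using $v_n$ when $\sigma_1/\sigma_2\le\kappa^{1/(n-1)}$, and $v_1$ otherwise, achieves the exponent $n-3+1/(n-1)$. The lower bound $n-3$ is Lemma 9(b).

In the worst case, then, the reflection of [14] is worth one plane rotation, and no single reflection is worth more than three. In dimension $10$, the largest tested in [14], the reflection has exponent $8$. Nine plane rotations have the same number of parameters and exponent $21/4$, and no transform family with nine parameters does better.

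Theorem 8 also applies beyond boxes. The number $\ln\Delta(GAG^{\mathsf T})$ is the least Kullback–Leibler divergence of the normal law $N(0,A)$ from a normal law under which the coordinates of $Gx$ are independent. The same exponent therefore limits the accuracy of restricted covariance models such as those in [1].

## 8 Conclusion

The worst case cost of orienting boxes with a semialgebraic family of $p$ parameters has been determined in each fixed dimension. One exponent governs both the number of boxes needed to approximate a convex level set and the number of evaluations needed by a covering search with boundedly many boxes. Plane rotations attain it for every $p$. The single reflection of CARTopt aligns all the principal axes when $n=2$. In higher dimensions it removes only one of the $n-1$ powers of the aspect ratio.

Two restrictions should be kept in mind. Theorem 12 concerns searches which keep covering the level set, and convex problems can be solved quickly by other means [4]. Theorem 15 uses a supplied training set. Whether a similar bound holds uniformly in $\delta$ when CARTopt starts from a single point is not settled here.
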